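# The Limits of Finding Effectors without a Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effectors are nodes from which an independent cascade best reproduces an observed set of active nodes. We study the problem of finding them when their number is unlimited. Bulteau et al. conjectured that inactive nodes are then never needed as effectors. We disprove this with a network that becomes acyclic when one edge is deleted, and we prove the conjecture for all acyclic networks.

The counterexample also gives a lower bound. If effectors must be active, it is NP-hard to distinguish instances where the empty set is optimal from instances where some set beats it by a constant factor. Finally, we consider networks in which all edges of probability less than 1 enter the same node. We give a $(\rho^*+\epsilon)$-approximation for them, where $\rho^*\approx1.105$, and show that every ratio below $\rho^*$ is NP-hard under the Small Set Expansion Hypothesis.

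**Keywords:** social networks, information propagation, hardness of approximation

## 1. INTRODUCTION

Take two groups $a_1,a_2$ of six active individuals each, and a group $z$ of sixteen inactive ones. The members of a group act together. Each $a_i$ activates $z$ with probability $1/2$, and $z$ activates both $a_i$ with certainty. We want to start a cascade that gets as few individuals wrong as possible, in expectation.

Starting nowhere costs $12$. Starting at both $a_1$ and $a_2$ costs $16\cdot\frac34=12$. Starting at $a_1$ alone costs $6\cdot\frac12+16\cdot\frac12=11$. Thus the best explanation uses exactly one of the two active groups, although nothing limits how many we may use. The cycles through $z$ act as a budget.

This is an instance of the $k$-EFFECTORS problem of Lappas, Terzi, Gunopulos and Mannila [9], with $k$ unlimited. They solve the problem on trees, and they require effectors to be active. An analyst rarely knows $k$, and the deterministic problem becomes polynomial once $k$ is unlimited [4]. It is therefore natural to ask whether removing the budget allows near-optimal solutions on general networks, and whether it makes the restriction to active nodes harmless. The effect in the example obstructs both.

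**Our contribution:** Call a network *almost acyclic* if deleting one edge makes it acyclic. Call a node *noisy* if some edge of probability less than 1 enters it. We prove the following for independent cascades with unlimited budget.

- On an almost acyclic network, an inactive effector can be necessary (Theorem 1). This refutes Conjecture 1 of [4]. On acyclic networks the conjecture is true (Theorem 4).
- With active effectors, it is NP-hard to approximate the cost within any factor below $567/565$, even on almost acyclic networks (Theorem 2). It is also NP-hard to obtain any positive fraction of the best improvement over the empty set.
- With one noisy node, the approximation threshold is exactly a constant $\rho^*\approx1.105$, assuming the Small Set Expansion Hypothesis (SSEH) and $P\ne NP$ (Theorem 3). This holds whether or not inactive effectors are allowed.

**Our approach:** We extend the example by an inactive node whose effect no set of active nodes can imitate. We then arrange that this node can be activated cheaply only by solving a hard problem. For the exact threshold, we hide a profitable set of intermediate size in a bipartite graph, and we match the resulting gap by rounding a linear program.

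**Roadmap:** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the counterexample and the NP-hardness result. Section 5 treats one noisy node, Section 6 treats acyclic networks, and Section 7 concludes.

## 2. RELATED WORK

The closest work is that of Bulteau, Fafianie, Froese, Niedermeier and Talmon [4], who allow any node to be an effector. They show that zero-cost instances can be recognized in linear time, which invalidates the inapproximability argument in [9]. For unlimited budget, they show that exact optimization is NP-hard, and that it is fixed-parameter tractable in the number of probabilistic edges. They also state the conjecture studied here and prove it for directed trees.

Nguyen, Ghosh, Mayo and Dinh [12] study the same objective without a budget, but with a deadline on the cascade. Their hardness reduction stops the cascade after one step, so it does not apply to cascades that run to completion. We know of no earlier constant-factor lower bound that uses neither a budget nor a deadline.

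We borrow several tools. The reduction in Section 4 encodes LABEL COVER by sets that share penalties, as is usual for RED-BLUE SET COVER [5]. Section 5 starts from a biclique gap that Manurangsi [11] derived from the SSEH of Raghavendra and Steurer [14]. Its algorithm builds on the standard rounding of closure problems by level sets.

Section 6 uses an idea from the recent proofs [10, 13] of the Kozma–Nitzan inequality [8] for undirected percolation, which are explained in [3, 6]. The idea is to expand connection probabilities in a triangular basis and show that the coefficients are nonnegative. We give a self-contained version for directed acyclic networks. Lemma 5 is an acyclic case of the conditional correlation inequalities of van den Berg, Häggström and Kahn [2].

## 3. PRELIMINARIES

A network is a directed graph $G=(V,E,p)$ on $n$ nodes, with rational edge probabilities in $(0,1]$. An edge of probability 1 is *sure*. The input also gives the set $A\subseteq V$ of *active* nodes. All other nodes are *inactive*.

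### 3.1 The information-propagation model

We use the live-edge form of the Independent Cascade model [7]. Each edge $e$ is live independently with probability $p(e)$. A set $X$ activates the nodes that it reaches along live edges, including its own members. Let $\alpha(v,X)$ be the probability that $X$ activates $v$. The *cost* of $X$ is

$$C(X)=\sum_{v\in A}\bigl(1-\alpha(v,X)\bigr)+\sum_{v\notin A}\alpha(v,X).$$

The *gain* of $X$ is $C(\emptyset)-C(X)=|A|-C(X)$. An active node $v$ contributes $\alpha(v,X)$ to the gain, and an inactive one contributes $-\alpha(v,X)$.

### 3.2 Weighted nodes

A node of *weight* $w$ is shorthand for a path of $w$ nodes joined by sure edges, all active or all inactive. Incoming edges enter the first node and outgoing edges leave the last. Choosing a weighted node means choosing its first node.

Moving an active effector to the start of its path never increases the cost. Hence lower bounds for active effectors need only consider first nodes. All our weights are polynomially bounded, so the results hold for unweighted networks. If every cycle passes through one fixed node of weight at least 2, the network is almost acyclic.

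## 4. THE PROBLEM

**PROBLEM 1 (UNBUDGETED EFFECTORS).** *Given $G$ and $A$, find a set $X$ of any size that minimizes $C(X)$. The active version [9] requires $X\subseteq A$. The free version [4] allows any $X\subseteq V$.*

We write $\mathrm{OPT}_A$ and $\mathrm{OPT}_V$ for the two optima. Conjecture 1 of [4] asserts that they are always equal.

### 4.1 An inactive effector can be necessary

For an integer $t\ge1$, let $G_t$ be the following network.

| Node | State | Weight | Outgoing edges (probability) |
|---|---|---|---|
| $a_0$ | active | $27t$ | $x\ (9/10)$, $b\ (1)$ |
| $x$ | inactive | $1$ | $a_1\ (2/3)$, $a_2\ (2/3)$ |
| $a_1,a_2$ | active | $270t$ each | $z\ (1/2)$, $b\ (1)$ |
| $z$ | inactive | $720t$ | $a_1\ (1)$, $a_2\ (1)$ |
| $b$ | inactive | $45t$ | none |

Every cycle passes through $z$, so $G_t$ is almost acyclic.

**LEMMA 1.** *Reduce the weight of $a_0$ by $d$, where $0\le d<27t$. Suppose that an independent outside source activates $x$ with probability $\xi$. Then $\{a_0\}$ has gain at least $2t\xi-d-1$, and every $X\subseteq\{a_0,a_1,a_2\}$ has gain at most $\max\{0,\,2t\xi-d\}$.*

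PROOF. Call $\{a_1,a_2,z\}$ the core. Say that $a_i$ is *started* if it is chosen or receives a live edge from an activated $x$. If neither $a_i$ is started, the core contributes $0$. If one is started, it contributes $270t+\frac12(270t-720t)=45t$. If both are started, it contributes $540t-\frac34\cdot720t=0$.

Let $\zeta$ be the total probability that $x$ is activated. According to whether $X$ contains none, one or both of $a_1,a_2$, the core contributes

$$20\zeta t,\qquad(45-30\zeta)t,\qquad0.$$

The node $x$ contributes between $-1$ and $0$. There are three cases.

- If $X=\emptyset$, then $b$ is activated with probability $8\zeta/9$. The gain is at most $20\zeta t-40\zeta t\le0$.
- If $X\neq\emptyset$ and $a_0\notin X$, then $b$ contributes $-45t$ and the core at most $45t$.
- If $a_0\in X$, then $\zeta=(9+\xi)/10$. The core contributes $(18+2\xi)t$, $(18-3\xi)t$ or $0$, and the first value applies to $X=\{a_0\}$. Together, $a_0$ and $b$ contribute $-18t-d$. □

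**THEOREM 1.** *In the almost acyclic network $G_t$,*

$$\mathrm{OPT}_A=C(\emptyset)=567t\qquad\text{and}\qquad\mathrm{OPT}_V\le565t+1.$$

*In particular, $G_1$ refutes Conjecture 1 of [4].*

PROOF. By Lemma 1 with $d=\xi=0$, no active set has positive gain. With $d=0$ and $\xi=1$, the lemma shows that $\{a_0,x\}$ has gain at least $2t-1$. □

### 4.2 Beating the empty set is hard

A LABEL COVER instance is a bipartite graph with $m$ edges and no isolated vertices, together with a set $\Pi_e\subseteq\Sigma^2$ for each edge $e$. A labeling of the vertices by $\Sigma$ satisfies $e$ if the labels of its ends form a pair in $\Pi_e$. For every $\delta>0$ there is an alphabet $\Sigma$ for which the following two cases are NP-hard to distinguish [1, 15]: some labeling satisfies all edges, or every labeling satisfies at most $\delta m$ edges.

**THEOREM 2.** *For every $0<\epsilon<2/567$, it is NP-hard to distinguish almost acyclic instances with $\mathrm{OPT}_A=C(\emptyset)$ from those with $\mathrm{OPT}_A\le(\frac{565}{567}+\epsilon)\,C(\emptyset)$.*

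PROOF. Fix an integer $\kappa\ge1/\epsilon$. Take a LABEL COVER instance with $\delta=1/(32\kappa^8)$ and $m\ge\kappa$. Put $D=|\Sigma|^2$, $t=\kappa Dm$ and $d=2Dm$. Start from $G_t$, reduce the weight of $a_0$ by $d$, and add the following nodes.

- For each vertex $u$ and label $\sigma$, add an inactive node $(u,\sigma)$ of weight $D\deg(u)$.
- For each edge $e$, add an inactive node $y_e$ of weight 1, with an edge to $x$ of probability $\kappa/m$.
- For each edge $e=(u,v)$ and pair $(\sigma,\tau)\in\Pi_e$, add an active *selector* of weight 1, with sure edges to $(u,\sigma)$, $(v,\tau)$ and $y_e$.

The network remains almost acyclic, and $|A|\le567t$. The new nodes act as the outside source of Lemma 1.

Suppose that a labeling satisfies all edges. Choose $a_0$ and the $m$ selectors that agree with it. The new nodes contribute $m-2Dm-m=-2Dm$ to the gain. They activate $x$ with probability $\xi\ge1-e^{-\kappa}\ge1-1/\kappa$. By Lemma 1, the total gain is at least

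$$2t-6Dm-1\ \ge\ (2-7/\kappa)\,t\ \ge\ \bigl(\tfrac2{567}-\epsilon\bigr)|A|.$$

Conversely, suppose that some active set has positive gain. Let $\beta$ be the fraction of edges that have a chosen selector. Let $\Lambda(u)$ be the set of labels $\sigma$ for which $(u,\sigma)$ is activated. Let $\lambda$ be the average of $|\Lambda(u)|+|\Lambda(v)|$ over all edges $(u,v)$.

Since $\lambda\ge2\beta$, the new nodes contribute at most $D\beta m-D\lambda m\le-D\lambda m/2$. The old nodes contribute at most $\max\{0,2t(\xi-1/\kappa)\}$, where $\xi\le\min\{1,\kappa\beta\}$. A positive total therefore requires

$$\beta>1/\kappa^2\qquad\text{and}\qquad\lambda<4\kappa.$$

By Markov's inequality, more than $m/(2\kappa^2)$ edges have a chosen selector and also satisfy $|\Lambda(u)|+|\Lambda(v)|\le8\kappa^3$. Give each vertex $u$ an independent uniform label from $\Lambda(u)$, or any label if this set is empty. Each of those edges is satisfied with probability at least $1/(16\kappa^6)$. So some labeling satisfies more than $\delta m$ edges. □

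In these instances the cost of a given set can be computed exactly in polynomial time. The gap therefore also applies to algorithms that return only a set.

**COROLLARY 1.** *Consider the active version on almost acyclic networks. Unless $P=NP$, no polynomial-time algorithm approximates the cost within a factor below $567/565$, and none guarantees a positive fraction of the optimal gain.*

## 5. FINDING EFFECTORS WITH ONE NOISY NODE

With no noisy node, Problem 1 is polynomial [4]. We now determine the effect of a single one. Define

$$F_Q(s,\sigma)=1-e^{-Q\sigma}\bigl(s+(1-s)e^{-Q}\bigr),\qquad
\rho^*=\sup_{Q>0,\ 0\le\theta\le1}\frac{1-e^{-Q}}{F_Q(\theta,\theta)}.\tag{1}$$

Numerically, $\rho^*\approx1.1054$, attained near $Q=2.2$ and $\theta=1/3$. The proofs use only the definition.

**THEOREM 3.** *The following hold for both versions of Problem 1 on networks with one noisy node.*

*(a) For every $\epsilon>0$ there is a deterministic polynomial-time $(\rho^*+\epsilon)$-approximation.*

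*(b) Assuming SSEH, approximation within any constant $\rho<\rho^*$ is NP-hard.*

*(c) There is no FPTAS unless $P=NP$.*

*Parts (b) and (c) hold even if the network is also almost acyclic.*

We first compute the cost. Call a set *closed* if no sure edge leaves it. The *closure* of $X$ is the smallest closed set containing it, and has the same cost as $X$. Let $z$ be the noisy node, $Z$ its closure, and $B=|Z\setminus A|$. Writing $\triangle$ for symmetric difference, put

$$o(S)=|(S\triangle A)\setminus Z|,\qquad g(S)=B-|(S\triangle A)\cap Z|,\qquad q(S)=\sum_{v\in S}q_v.$$

Here $q_v=-\ln(1-p(v\to z))$ if this edge exists and is not sure, and $q_v=0$ otherwise.

**LEMMA 2.** *Every closed set $S$ satisfies*

$$C(S)=o(S)+B-e^{-q(S)}g(S).\tag{2}$$

*Some optimal closed set has $g(S)\ge0$. Moreover, any set can be converted in polynomial time into an active set of no greater cost.*

PROOF. If $z\notin S$, the cascade ends at $S$ with probability $e^{-q(S)}$, and at $S\cup Z$ otherwise. This gives (2). If $z\in S$, then $Z\subseteq S$ and $g(S)=0$, so (2) holds again.

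If $g(S)<0$, replacing $S$ by $S\cup Z$ lowers the cost and makes $g$ zero. Now let $g(S)\ge0$. The closure of $S\cap A$ is obtained from $S$ by removing inactive nodes. This does not increase $o$ or $q$ and does not decrease $g$. Hence $C(S\cap A)\le C(S)$. □

The two versions therefore coincide on these networks.

### 5.1 The `Levels` algorithm

The functions $o,g,q$ extend affinely to vectors $y\in[0,1]^V$. For each pair of integers $0\le o',g'\le n$, the algorithm minimizes $q(y)$ subject to

$$o(y)\le o',\qquad g(y)\ge g',\qquad y_v\le y_w\ \text{ for each sure edge }v\to w.$$

For each feasible program it forms the level sets $S(u)=\{v:y_v>1-u\}$, $u\in[0,1]$. These are closed and increase with $u$. The candidates are

$$S(u)\cup Z\qquad\text{and}\qquad S(u)\cup\bigl(S(u')\cap Z\bigr)\quad(u'\ge u).$$

There are $O(n^2)$ candidates per program. The algorithm takes the cheapest candidate overall and makes it active by Lemma 2.

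The analysis rests on the next inequality. Expectations are over a uniform $u\in[0,1]$.

**LEMMA 3.** *Let $B\ge0$, and let $b,g,h$ be step functions on $[0,1]$. Suppose that $b\ge0$ is nondecreasing, $h$ is nonincreasing, $g\le B$, and $h\ge e^{-b}g$. Then*

$$B-\mathbb Eh\le\rho^*\bigl(B-e^{-\mathbb Eb}\,\mathbb Eg\bigr).$$

PROOF. Put $c=\rho^*e^{-\mathbb Eb}$. We must show that $c\,\mathbb Eg-\mathbb Eh\le(\rho^*-1)B$. Let $\mu\ge0$ be nondecreasing, with $\mathbb E\mu=1$ and $\mu e^{-b}\le c$. Chebyshev's integral inequality gives $\mathbb Eh\ge\mathbb E[\mu h]$. Hence

$$c\,\mathbb Eg-\mathbb Eh\le\mathbb E\bigl[(c-\mu e^{-b})g\bigr]\le B\,\mathbb E\bigl[c-\mu e^{-b}\bigr].$$

It suffices to find such a $\mu$ with $\mathbb E[c-\mu e^{-b}]\le\rho^*-1$.

If $c\ge1$, take $\mu=1$. By Jensen's inequality, $\mathbb E[c-e^{-b}]\le(\rho^*-1)e^{-\mathbb Eb}\le\rho^*-1$.

Let $c<1$. Since $c\,\mathbb Ee^b\ge\rho^*\ge1$, there is $\tau>0$ such that $\mu=c\,e^{\min(b,\tau)}$ has mean 1. Define $\theta\in(0,1]$ by

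$$1/c=\mathbb Ee^{\min(b,\tau)}=1-\theta+\theta e^\tau.\tag{3}$$

Then $\Pr[b>\tau]\le\theta$. Convexity of the exponential on $[0,\tau]$ gives $\mathbb E\min(b,\tau)\ge\theta\tau$. Thus $Q=\mathbb Eb/\theta$ satisfies $Q\ge\tau$ and $\mathbb E(b-\tau)_+\le\theta(Q-\tau)$.

Apply Jensen's inequality on a set of measure $\theta$ containing $\{b>\tau\}$. It gives

$$\mathbb E[c-\mu e^{-b}]=c\,\mathbb E\bigl[1-e^{-(b-\tau)_+}\bigr]\le c\,\theta\,(1-e^{\tau-Q}).$$

By (3), $c\theta e^\tau=1-c(1-\theta)$. Also $c=\rho^*e^{-Q\theta}$. The right side therefore equals

$$c\bigl(\theta+(1-\theta)e^{-Q}\bigr)-e^{-Q}=\rho^*\bigl(1-F_Q(\theta,\theta)\bigr)-e^{-Q},$$

which is at most $\rho^*-1$ by (1). □

PROOF OF THEOREM 3(a). Let $S^*$ be an optimal closed set with $g(S^*)\ge0$. Consider the program with $o'=o(S^*)$ and $g'=g(S^*)$. Its solution satisfies $q(y)\le q(S^*)$. Put

$$a(u)=q(S(u)\setminus Z),\qquad b(u)=q(S(u)\cap Z),$$
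$$h(u)=\max\Bigl\{0,\ \max_{u'\ge u}e^{-b(u')}g(S(u'))\Bigr\}.$$

By (2), for each $u$ some candidate costs $o(S(u))+B-e^{-a(u)}h(u)$. Both $e^{-a}$ and $h$ are nonnegative and nonincreasing. So the inequalities of Chebyshev and Jensen give $\mathbb E[e^{-a}h]\ge\lambda\,\mathbb Eh$, where $\lambda=e^{-\mathbb Ea}\le1$.

Each $v$ lies in $S(u)$ with probability $y_v$. Averaging over $u$ and applying Lemma 3, the cheapest candidate costs at most

$$o(y)+(1-\lambda)B+\lambda(B-\mathbb Eh)\ \le\ o(y)+\rho^*\bigl(B-e^{-q(y)}g(y)\bigr)\ \le\ \rho^*C(S^*).$$

It remains to handle the logarithms. Rounding each $q_v$ to within $\eta$ in the programs adds at most $2\rho^*n^2\eta$ to this bound. The candidates are still evaluated exactly, since $e^{-q(S)}$ is rational. All costs are multiples of $1/\Delta$, where $\Delta$ is the product of the denominators of the edge probabilities. Assume $\epsilon<1$. Polynomially many bits make the added error at most $\epsilon/\Delta$. This gives ratio $\rho^*+\epsilon$ if the optimum is positive, and cost zero otherwise. □

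### 5.2 The matching lower bound

In a bipartite graph with sides $L,R$, let $\Gamma(S)\subseteq R$ be the neighborhood of $S\subseteq L$. The *density* of a set is its fraction of its side.

Manurangsi [11, Lemma 9] proved the following. Assuming SSEH, for every $\delta>0$ it is NP-hard to distinguish whether a bipartite graph with equal sides has a biclique of density $1/2-\delta$ on both sides, or has no biclique of density $\delta$ on both sides. We need densities other than $1/2$.

**LEMMA 4.** *Assume SSEH. For every dyadic $\theta\in(0,1)$ and every sufficiently small $\eta>0$, the following cases are NP-hard to distinguish for bipartite graphs with equal sides.*

- *YES: some $S\subseteq L$ has density at least $\theta-\eta$, while $\Gamma(S)$ has density at most $\theta+\eta$.*
- *NO: whenever $S\subseteq L$ has density at least $\eta$, $\Gamma(S)$ has density at least $1-\eta$.*

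PROOF. Write $\theta=j/2^d$ and take $\delta=\eta/d$. Let $H$ be the bipartite complement of Manurangsi's graph. We output its $d$-th power, in which two $d$-tuples are adjacent if they are adjacent in every coordinate.

In the first case, $H$ has a set $S_0$ of density at least $1/2-\delta$ with $\Gamma(S_0)$ of density at most $1/2+\delta$. Choose an upward-closed family $\mathcal F\subseteq\{0,1\}^d$ of size $j$. Let $S$ consist of the tuples whose pattern of membership in $S_0$ lies in $\mathcal F$. For every neighbor of $S$, the pattern of membership in $\Gamma(S_0)$ also lies in $\mathcal F$. The probability of $\mathcal F$ under independent bits of bias $p$ is nondecreasing and $d$-Lipschitz in $p$, and equals $\theta$ at $p=1/2$. This gives YES.

In the second case, we show by induction on $d$ that any two sets of density at least $d\delta$ on opposite sides are joined by an edge. For $d=1$ this is the hypothesis. For $d>1$, in each set at least a $\delta$ fraction of first coordinates have a fiber of density at least $(d-1)\delta$. Two such first coordinates, one from each set, are adjacent, and induction applies to their fibers. Applying this to $S$ and the complement of $\Gamma(S)$ gives NO. □

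Both remaining parts of Theorem 3 use the same network, built from a bipartite graph. The nodes of $L$ are active with weight $W$, and those of $R$ are inactive with weight 1. The graph edges are sure and point from $L$ to $R$. Add an inactive node $z$ of weight $M\ge2$. It receives an edge of probability $1-r$ from each node of $R$, and sends a sure edge to each node of $L$.

This network is almost acyclic and has one noisy node. By Lemma 2 we need only consider sets $S\subseteq L$. They cost

$$C(S)=r^{|\Gamma(S)|}\,W\,(|L|-|S|)+\bigl(1-r^{|\Gamma(S)|}\bigr)M+e_S,\qquad0\le e_S\le|R|.\tag{4}$$

PROOF OF THEOREM 3(b). Choose a rational $Q$ and a dyadic $\theta\in(0,1)$ with $1-e^{-Q}>\rho\,F_Q(\theta,\theta)$. Take a graph from Lemma 4 with $|L|=|R|=\ell$ large. Set $r=1-Q/\ell$ and $M=\ell^2$, and let $W$ be an integer within 1 of $(1-e^{-Q})\ell$.

If $S$ and $\Gamma(S)$ have densities $s$ and $\sigma$, then (4) gives

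$$C(S)/\ell^2=F_Q(s,\sigma)+O(1/\ell).$$

The function $F_Q$ is Lipschitz, decreasing in $s$ and increasing in $\sigma$. In the YES case, some $S$ has $F_Q(s,\sigma)\le F_Q(\theta,\theta)+O(\eta)$.

In the NO case, every $S$ has $s<\eta$ or $\sigma\ge1-\eta$. Since $F_Q(0,0)=F_Q(1,1)=1-e^{-Q}$, every $S$ has $F_Q(s,\sigma)\ge1-e^{-Q}-O(\eta)$. For small $\eta$ and large $\ell$, the ratio between the two cases exceeds $\rho$. □

PROOF OF THEOREM 3(c). We reduce from deciding whether a graph has a clique of size $\kappa\ge3$. Use its incidence graph, with its edges as $L$ and its vertices as $R$. Set

$$r=\frac{2\kappa-3}{2\kappa+1},\qquad W=400|R|,\qquad M=W|L|.$$

Then (4) becomes $C(S)=M-W|S|\,r^{|\Gamma(S)|}+e_S$.

Let $f(j)=\binom j2r^j$. For $j\ge2$, the ratio $f(j+1)/f(j)=r(j+1)/(j-1)$ decreases in $j$. Moreover,

$$\frac{f(\kappa-1)}{f(\kappa)}=1-\frac2{2\kappa^2-3\kappa},\qquad\frac{f(\kappa+1)}{f(\kappa)}=1-\frac2{2\kappa^2-\kappa-1}.$$

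We always have $|S|\le\binom{|\Gamma(S)|}2$. Hence $|S|r^{|\Gamma(S)|}$ equals $f(\kappa)$ if $S$ is the edge set of a $\kappa$-clique, and is at most $(1-\kappa^{-2})f(\kappa)$ otherwise.

Since $r^\kappa\ge e^{-4}$, we have $Wf(\kappa)/\kappa^2\ge We^{-4}/3>2|R|$. The optimum is thus at most $M-Wf(\kappa)+|R|$ if the clique exists, and exceeds $M-Wf(\kappa)+2|R|$ otherwise. Costs are polynomially bounded, so an FPTAS would separate these cases. □

## 6. EFFECTORS IN ACYCLIC NETWORKS

We now show that no counterexample to the conjecture is closer to acyclic than $G_t$.

**THEOREM 4.** *In every acyclic network, $\mathrm{OPT}_A=\mathrm{OPT}_V$.*

Both optima are continuous in the edge probabilities, so we may assume that no edge is sure. Number the nodes $1,\dots,n$ so that edges go from smaller to larger numbers. Let $K(v)$ be the set of nodes with a live path to $v$, including $v$. We write $T+i$ for $T\cup\{i\}$, and call a set function *increasing* if it is nondecreasing under inclusion.

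Fix $Y\subseteq V$. For $T\subseteq\{i,\dots,n\}$, let $K_i(T)$ be the set of nodes that reach $T$ using only live edges with tails smaller than $i$. When $T\cap Y=\emptyset$, put

$$N_i(T)=\Pr[K_i(T)\cap Y=\emptyset]>0,\qquad M_i^\Phi(T)=\mathbb E\bigl[\Phi(K_i(T))\mid K_i(T)\cap Y=\emptyset\bigr].$$

For $T\subseteq\{i+1,\dots,n\}\setminus Y$, let $\pi_i(T)$ be the probability that some edge from $i$ to $T$ is live. The set $K_{i+1}(T)$ equals $K_i(T+i)$ if such an edge is live, and $K_i(T)$ otherwise. For $i\notin Y$, define

$$\omega_i(T)=\frac{\pi_i(T)}{1-\pi_i(T)}\cdot\frac{N_i(T+i)}{N_i(T)}.$$

**LEMMA 5.** *For every increasing $\Phi$, the functions $M_i^\Phi$ are increasing. So are the functions $\omega_i$.*

PROOF. We first show that the claim for $M_i$ implies the claim for $\omega_i$. Consider only edges with tails smaller than $i$. Let $h(U)$ be the probability that no live path from $Y$ to $i$ avoids $U$. This function is increasing.

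The event $K_i(T)=U$ depends only on edges with heads in $U$, and implies that no live edge enters $U$ from outside. If also $U\cap Y=\emptyset$, every live path from $Y$ avoids $U$. So, given this event, $Y$ fails to reach $i$ with probability $h(U)$. Hence $N_i(T+i)/N_i(T)=M_i^h(T)$. Since $\pi_i$ is increasing too, so is $\omega_i$.

Now use induction on $i$, starting from $M_1^\Phi=\Phi$. If $i\in Y$, then $M_{i+1}^\Phi(T)=M_i^\Phi(T)$. Otherwise,

$$M_{i+1}^\Phi(T)=\frac{M_i^\Phi(T)+\omega_i(T)\,M_i^\Phi(T+i)}{1+\omega_i(T)}.$$

As $T$ grows, both averaged values increase, and so does the weight on the larger one. □

Define $R_Y^\Phi(v)=\mathbb E\bigl[\Phi(K(v))\,\mathbf 1\{K(v)\cap Y=\emptyset\}\bigr]$.

**LEMMA 6.** *Let $x\notin Y$, and let $\Phi\ge0$ be increasing. There are $\gamma\ge0$ and an increasing $\Phi'\ge0$ such that, for all $v$,*

$$R_Y^\Phi(v)=\gamma\bigl(\alpha(v,Y+x)-\alpha(v,Y)\bigr)+R_{Y+x}^{\Phi'}(v).\tag{5}$$

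PROOF. Put $\gamma=M_x^\Phi(\{x\})$. For $T\subseteq\{x+1,\dots,n\}\setminus Y$, put

$$\Psi(T)=\omega_x(T)\bigl(M_x^\Phi(T+x)-\gamma\bigr).$$

By Lemma 5, $\Psi$ is nonnegative and increasing. Also $\Psi(\emptyset)=0$. Extend $\Psi$ to all sets by ignoring elements outside $\{x+1,\dots,n\}\setminus Y$, and let $\Phi'=\Phi+\Psi$. With $K=K(v)$, equation (5) is equivalent to

$$\mathbb E\bigl[(\Phi(K)-\gamma)\,\mathbf 1\{x\in K,\ K\cap Y=\emptyset\}\bigr]=\mathbb E\bigl[\Psi(K)\,\mathbf 1\{K\cap(Y+x)=\emptyset\}\bigr].$$

Both sides vanish for $v<x$. They also vanish for $v=x$, by the choice of $\gamma$.

For $v>x$, condition on $T=K\cap\{x+1,\dots,n\}$. This set depends only on edges with tails larger than $x$, and $K=K_{x+1}(T)$. If $T$ meets $Y$, both sides vanish. Otherwise they equal

$$\pi_x(T)\,N_x(T+x)\bigl(M_x^\Phi(T+x)-\gamma\bigr)\qquad\text{and}\qquad(1-\pi_x(T))\,N_x(T)\,\Psi(T).$$

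These agree by the definition of $\omega_x$. □

PROOF OF THEOREM 4. Let $X\subseteq V$. Start with $Y_0=\emptyset$ and $\Phi_0(U)=\mathbf 1\{U\cap X\ne\emptyset\}$. Write $R_j=R_{Y_j}^{\Phi_j}$, so that $R_0(v)=\alpha(v,X)$.

For $j=1,\dots,|A|$, choose $x_j$ to maximize

$$\frac{R_{j-1}(v)}{1-\alpha(v,Y_{j-1})}$$

over $v\in A\setminus Y_{j-1}$. Put $Y_j=Y_{j-1}+x_j$, and obtain $\gamma_j$ and $\Phi_j$ from Lemma 6.

Evaluating (5) at $x_j$ shows that $\gamma_j$ equals this maximum. For $v\in A\setminus Y_j$, equation (5) then gives $R_j(v)\le\gamma_j(1-\alpha(v,Y_j))$. Therefore $1\ge\gamma_1\ge\dots\ge\gamma_{|A|}\ge0$.

Choose a random index $J\in\{0,\dots,|A|\}$ with $\Pr[J\ge j]=\gamma_j$. Summing (5) over $j$ yields

$$\alpha(v,X)=\mathbb E\,\alpha(v,Y_J)+R_{|A|}(v).$$

The last term is nonnegative, and it vanishes on $A$ because $Y_{|A|}=A$. Thus the random set $Y_J$ activates each active node exactly as often as $X$ does, and each inactive node at most as often. So some $Y_j\subseteq A$ costs at most $C(X)$. □

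## 7. CONCLUSIONS

With an unlimited budget, active effectors suffice on acyclic networks. One additional edge can make an inactive effector necessary, and it makes improving on the empty set NP-hard for active effectors. With one noisy node, the best polynomial-time ratio is $\rho^*$, up to an arbitrarily small $\epsilon$, assuming SSEH and $P\ne NP$.

We have not determined the largest possible value of $\mathrm{OPT}_A/\mathrm{OPT}_V$, and the constant $567/565$ is not optimized. The lower bound $\rho^*$ applies to general networks, but our matching algorithm needs a single noisy node. Whether $\rho^*$ is also the threshold in general remains open.

## 8. REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Struct. Algorithms*, 29(4):417–435, 2006.

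[3] A. Blanc-Renaudie. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.

[4] L. Bulteau, S. Fafianie, V. Froese, R. Niedermeier, and N. Talmon. The complexity of finding effectors. In *TAMC*, pages 224–235, 2015. Full version: arXiv:1411.7838.

[5] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe. On the red-blue set cover problem. In *SODA*, 2000.

[6] J.-B. Gouéré. On the proof of the Kozma-Nitzan conjecture. arXiv:2610.30063, 2026.

[7] D. Kempe, J. M. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[8] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[9] T. Lappas, E. Terzi, D. Gunopulos, and H. Mannila. Finding effectors in social networks. In *KDD*, 2010.

[10] J. Leder. $\theta(p_c)=0$ for Bernoulli bond percolation on $\mathbb Z^d$ in all dimensions $d\ge2$, in Lean 4 / Mathlib. github.com/anthropics/formal-math, 2026.

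[11] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[12] H. T. Nguyen, P. Ghosh, M. L. Mayo, and T. N. Dinh. Multiple infection sources identification with provable guarantees. arXiv:1608.06492, 2016.

[13] OpenAI. Critical bond and site percolation on the cubic lattice. Preprint, github.com/openai/math, 2026.

[14] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
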